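# The Exact Delay Margin of Linear Compensators for Reaction-Diffusion Formations with Unknown Nonuniform Leader Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when unknown leader delays force a formation controller to be nonlinear. The agents communicate over a cylindrical grid, and their errors obey a reaction-advection-diffusion equation with known real coefficients and largest growth rate $p>0$. Each boundary leader has its own unknown constant delay in $[\underline D,\overline D]$. We allow all causal linear controllers, including time-varying and infinite-dimensional ones, that are continuous with respect to the $L^2$ norm of the measured positions. One of them stabilizes the formation exponentially, with constants independent of the delay profile, if and only if
$$p\overline D<x+2\operatorname{sech}x,\qquad x=\max\{p\underline D,\ \ln(1+\sqrt2)\}.$$
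For $\underline D=0$ the margin is $(\sqrt2+\ln(1+\sqrt2))/p$, however many modes are unstable. The same threshold governs finite swarms on sufficiently fine grids. Below it, one linear periodic controller works for all of them with uniform constants. Strictly above it, the worst-case amplification of initial errors and mean-square sensor noise grows at least as a power of the number of leaders, for every linear controller. A sampled adaptive controller keeps this amplification bounded for every delay interval.

## 1. Introduction

Partial differential equations (PDEs) describe large multi-agent systems by models whose size does not depend on the number of agents [4,12]. Boundary leaders steer the formation, and their commands arrive late. For a cylindrical communication graph, a known delay is compensated in [13]. Wang, Diagne and Qi [19] treat an unknown delay shared by all leaders. Building on [20], they combine backstepping with an update law and obtain local boundedness and regulation. Delay-adaptive designs for finite-dimensional plants are developed in [2,22].

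These results show that adaptation can succeed. Whether it is needed is the subject of delay margin theory. Middleton and Miller [8] prove that a real unstable pole $p$ limits the margin of linear time-invariant controllers to $2/p$. Lower bounds by analytic interpolation appear in [14,16]. This limit does not make adaptation necessary. Miller and Davison [9] show that a linear *periodic* controller tolerates a single unknown delay in any prescribed bounded interval, and Gaudette and Miller [5] add an arbitrary gain margin.

In a swarm, however, different leaders have different delays, so the unknown is a function on the boundary. Known spatially varying delays are compensated in [11]. For in-domain actuation, Lhachemi, Prieur and Shorten [7] show that a linear predictor tolerates sufficiently small unknown variations in space and time. To our knowledge, it was not known whether general linear control has a finite margin against nonuniform constant delays.

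We prove that this margin is finite and compute it for the model of [19] with real coefficients. The result covers every delay interval and any number of unstable modes. We then show that the same threshold separates scalable from nonscalable linear control of the finite swarm. Strictly beyond it, nonlinear control is necessary for size-independent performance, and a simple adaptive law provides that performance.

For necessity, finely mixed delays imitate an arbitrary delay distribution. We construct an explicit analytic family of distributions along which every linear closed loop is an entire function of prescribed exponential type. One complex member of the family cancels the unstable mode. For sufficiency, the leaders send small probes on different angular harmonics. The echoes evaluate a power series that inverts the unknown input gain faster than the instability grows.

Several ingredients are borrowed. Probing within a linear periodic controller comes from [9], waiting for commands to arrive from [6], biorthogonal pulses from [3], and the predictor variable from [1]. Positive-real certificates for convex uncertainty appear in [15], and the interpolation uses Schur's algorithm [17]. The closest antecedents of the necessity argument are polynomial lower bounds for iterative methods [10] and Tannenbaum's gain margin [18]. Wu et al. [21] show that periodic control cannot improve the latter for strictly causal discrete-time plants with one unstable pole and no finite unstable zeros.

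Section 2 describes the model, and Section 3 constructs the controllers. The results are stated in Section 4 and proved in Section 5. Section 6 evaluates the margin, and Section 7 concludes.

**Notation.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $X=L^2((0,1)\times\mathbb T)$, with norm $\|\cdot\|$. The imaginary unit is $\mathrm j$. We write
$$\|y\|_t=\max_{0\le r\le t}\|y(r)\|,\qquad |U(t)|=\sup_\theta|U(\theta,t)|,\qquad |U|_t=\sup_{r\le t}|U(r)|.$$
The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$. Positive constants $c,C$ may change from line to line and never depend on the delay profile. Finally,
$$x_0=\ln(1+\sqrt2),\qquad 
\Theta(x)=\begin{cases}x_0+\sqrt2,&0\le x\le x_0,\\ x+2\operatorname{sech}x,&x\ge x_0.\end{cases}$$
Since $\sinh x_0=1$, the function $\Theta$ is continuous.

## 2. Multi-Agent PDE Model

### 2.1 Model description

Let $u$ be one coordinate of the deviation from the desired formation. It satisfies
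$$\partial_tu=Au:=\partial_s^2u+\partial_\theta^2u+\beta\partial_su+\lambda u,\qquad u(0,\theta,t)=0,\quad u(1,\theta,t)=v(\theta,t),\tag{1}$$
$$v(\theta,t)=U(\theta,t-D(\theta)).\tag{2}$$
Commands $U$ are locally bounded Borel functions that vanish for $t<0$.

**Assumption 1.** The coefficients $\lambda,\beta$ are real and known, and $p:=\lambda-\beta^2/4-\pi^2>0$. The profile $D:\mathbb T\to[\underline D,\overline D]$ is an unknown Borel function. The bounds $0\le\underline D\le\overline D<\infty$ are known.

The solution with initial state $u_0\in X$ is continuous in $X$ and equals
$$u(t)=S(t)u_0+\int_0^tK(t-r)v(\cdot,r)\,dr,\tag{3}$$
with $S$ and $K$ given in Appendix A. For smooth $\Psi$ vanishing at $s=0,1$, Green's formula gives
$$\frac d{dt}\langle u,\Psi\rangle=\langle u,\partial_t\Psi+A^*\Psi\rangle-\int_{\mathbb T}v\,\partial_s\Psi(1,\theta,t)\,d\theta,\tag{4}$$
where $A^*$ is $A$ with $\beta$ replaced by $-\beta$.

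### 2.2 The finite swarm

Divide $\mathbb T$ into $N\ge3$ equal arcs $I_j$, $j\in\mathbb Z_N$. As in [19], the followers $(i,j)$, $1\le i<M$, obey
$$\begin{aligned}\dot u_{ij}={}&M^2(u_{i+1,j}-2u_{ij}+u_{i-1,j})+\Big(\frac N{2\pi}\Big)^2(u_{i,j+1}-2u_{ij}+u_{i,j-1})\\&+\frac{\beta M}2(u_{i+1,j}-u_{i-1,j})+\lambda u_{ij}.\end{aligned}\tag{5}$$
Here $u_{0j}=0$, the leader position $u_{Mj}$ is the mean of $v$ over $I_j$, and $D$ is constant on each $I_j$.

We identify the state with the function equal to $u_{ij}$ on $((i-1)/M,i/M)\times I_j$ and to zero on the last ring. Thus $\|\cdot\|$ is a multiple of the root mean square over the followers. Formula (3) holds with grid versions of $S$ and $K$.

**Lemma 1.** *Let $p'$ be the largest eigenvalue of the model under consideration. The following hold for the PDE and for all grids with $M$ sufficiently large, with a common constant $C$.*

1. *We have $p/2\le p'\le2p$, $\|S(t)\|\le Ce^{p't}$ and $K(t+r)=S(t)K(r)$.*
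2. *For $0<t\le1$, the operator $K(t):L^2(\mathbb T)\to X$ satisfies $\|K(t)\|\le Ct^{-3/4}$ and $\|K(t)\|_{\rm HS}\le Ct^{-1}$.*
3. *There are a unit state $\psi$ and a number $|b|\le C$ with $\frac d{dt}\langle u,\psi\rangle=p'\langle u,\psi\rangle+b\int_{\mathbb T}v\,d\theta$.*

*On the grid, $p'$ depends only on $M$ and tends to $p$. For every $T$, as $M,N\to\infty$, the grid operators converge in operator norm to those of the PDE: $S$ uniformly on $[1/2,T]$, and $K$ in $L^1(0,T)$.*

The proof is in Appendix A.

### 2.3 Admissible controllers

The measurement is $y=u+\eta$, with noise $\eta\in C([0,\infty);X)$. A *controller* is a causal map $y\mapsto U$ such that, for each $T$, there is $c_T$ with
$$|U|_t\le c_T\|y\|_t,\qquad 0\le t\le T.\tag{6}$$
It is *linear* if this map is linear. Memory, order, time dependence and the growth of $c_T$ are unrestricted.

By (3), (6) and Lemma 1, closed-loop solutions satisfy
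$$\|u\|_t\le C_T\|u_0\|+C_T\int_0^t(t-r)^{-3/4}(\|u\|_r+\|\eta\|_r)\,dr .$$
The singular Gronwall inequality gives, uniformly in the profile and the grid,
$$\|u\|_t+|U|_t\le C_T(\|u_0\|+\|\eta\|_t),\qquad t\le T.\tag{7}$$
For a linear controller, the corresponding Neumann series also gives existence and uniqueness.

A controller *robustly stabilizes* the formation if there are $C,\gamma>0$ such that
$$\|u(t)\|+|U(t)|\le Ce^{-\gamma t}\|u_0\|+C\|\eta\|_t\tag{8}$$
for all profiles, initial states, noises and times. It *stabilizes* the formation if (8) holds for $\eta=0$.

**Remark 1.** Suppose that a controller restarts at the multiples of some $T$, with no command in transit at those times. By iteration and (7), estimate (8) then follows from
$$\|u(T)\|\le\tfrac12\|u_0\|+C\|\eta\|_T.\tag{9}$$

## 3. Boundary Controller Design

### 3.1 Fourier series expansions

The eigenvalues of $A$ are $\lambda-\beta^2/4-k^2\pi^2-n^2$, with $k\ge1$ and $n\in\mathbb Z$. Let $p=p_1>\dots>p_L\ge0$ be the distinct nonnegative ones. The real adjoint eigenfunctions are $e^{\beta s/2}\sin(k\pi s)$ times $\cos n\theta$ or $\sin n\theta$.

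For a given eigenvalue, each $|n|$ occurs with at most one $k$. We can therefore list a basis of the adjoint eigenspace in a vector $\psi_l$ so that the entries of $b_l=-\partial_s\psi_l(1,\cdot)$ are orthonormal in $L^2(\mathbb T)$. By (4), the vectors $\xi_l=\langle u,\psi_l\rangle$ satisfy
$$\dot\xi_l=p_l\xi_l+\int_{\mathbb T}b_lv\,d\theta.\tag{10}$$
Write $\xi=(\xi_1,\dots,\xi_L)$ and $\hat\xi_l=\langle y,\psi_l\rangle$.

Choose smooth functions $\varphi_l$ supported in $[0,1]$ with $\int e^{-p_{l'}t}\varphi_l(t)\,dt=\delta_{ll'}$. A *push* with vectors $w_l$ at time $t_0$ is the command
$$U(\theta,t)=-\sum_l\varphi_l(t-t_0)\,b_l(\theta)^\top w_l.$$
By (10), its contribution to $e^{-p_l(t-t_0)}\xi_l(t)$ for $t\ge t_0+1+\overline D$ is
$$-G_lw_l,\qquad G_l=\int_{\mathbb T}e^{-p_lD(\theta)}b_lb_l^\top\,d\theta,\qquad e^{-p\overline D}I\le G_l\le I.\tag{11}$$
The task is thus to compute $G_l^{-1}\xi_l$ without knowing $G_l$.

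Smooth averages of the leaders' positions can be read from the followers. For smooth $\chi(\theta,t)$ with compact support in $t>0$, take $\Psi=s(s-1)\chi$ in (4). This gives
$$\iint v\chi\,d\theta\,dt=\int\langle u,\partial_t\Psi+A^*\Psi\rangle\,dt.\tag{12}$$

### 3.2 A power series for the inverse gain

Let $\mathcal P$ be the set of holomorphic functions on the unit disc with real Taylor coefficients and positive real part.

**Lemma 2.** *Suppose $p\overline D<\Theta(p\underline D)$. There are $q>p$, $h\in(0,1/2)$, integers $0\le i_0<i_1$ with $[\underline D,\overline D]\subset[i_0h,i_1h]$, and functions $H_{i_0},\dots,H_{i_1}\in\mathcal P$ such that, with $z_0=e^{-qh}$,*
$$H_i(z_0)=z_0^i,\qquad H_i(z)-H_{i_1}(z)=O(z^{i+2})\quad(z\to0).$$

The proof is in Section 5.

Let $\chi_{li}(r)$ equal one at $r=ih$ and zero at the other multiples of $h$. Between multiples, let it be affine in $e^{-p_lr}$, or in $r$ if $p_l=0$. Define
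$$Q_{li}=\int_{\mathbb T}\chi_{li}(D(\theta))\,b_lb_l^\top\,d\theta,\qquad i_0\le i\le i_1.$$
These matrices are positive semidefinite, and
$$\sum_iQ_{li}=I,\qquad \sum_ie^{-p_lih}Q_{li}=G_l.$$

Put $F_{li}=H_i^{p_l/q}\in\mathcal P$ and $F_l(z)=\sum_iF_{li}(z)Q_{li}$. Then $F_l(z_0)=G_l$. On the disc $|z|\le e^{-(q-p)h/2}$ we have $\operatorname{Re}F_{li}\ge c$. Hence $\operatorname{Re}(a^*F_l(z)a)\ge c|a|^2$ for complex vectors $a$, and $\|F_l(z)^{-1}\|\le1/c$.

Expand $F_l(z)^{-1}\xi_l=\sum_ka_{lk}z^k$. Cauchy's estimate on that disc gives
$$\Big|\xi_l-G_l\sum_{k=0}^na_{lk}z_0^k\Big|\le Ce^{-(p+q)nh/2}|\xi_l|.\tag{13}$$

Write $F_{li_1}=\sum_kf_{lk}z^k$ and $F_{li}-F_{li_1}=\sum_{k\ge i+2}f^{\,i}_{lk}z^k$. Since $f_{l0}>0$, the coefficients $a_{lk}$ are determined recursively by
$$\sum_{k'=0}^kf_{l,k-k'}\,a_{lk'}+\sum_i\sum_{k'=0}^{k-i-2}f^{\,i}_{l,k-k'}\,Q_{li}a_{lk'}=\delta_{k0}\,\xi_l.\tag{14}$$
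The unknown product $Q_{li}a_{lk'}$ is first needed $i+2$ steps after $a_{lk'}$ is computed. It involves only leaders with delays below $(i+1)h$. There is therefore time to obtain it from the swarm.

### 3.3 The linear periodic compensator

The parameters are positive integers $n,R$ and numbers $\varepsilon>0$ and $\sigma\in(0,h)$. Let $\varphi\ge0$ be smooth, supported in $[0,\sigma]$, with integral one. Choose distinct positive integers $\nu_{lk}$ for $1\le l\le L$ and $0\le k<n$.

The controller works in cycles of length $\tau=nh+\overline D+2$, numbered $m=1,\dots,R$ and then repeated. Cycle $m$ uses the carriers
$$c_{lk}(\theta)=\sqrt2\cos(m\nu_{lk}\theta).$$
In local time $t\in[-1,\tau-1]$, it proceeds as follows.

1. At $t=0$, sample $\hat\xi$.
2. At $t=kh$, for $0\le k\le n$, compute $a_{lk}$ from (14), with $\xi_l$ replaced by $\hat\xi_l(0)$ and each $Q_{li}a_{lk'}$ replaced by the echo $E_{lik'}$ defined below.
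3. For $k<n$, issue the probe $U=\varepsilon\varphi(t-kh)\sum_lc_{lk}b_l^\top a_{lk}$.
4. At $t=nh$, push with the vectors $e^{p_lnh}\sum_{k=0}^na_{lk}z_0^k$. Then wait until the cycle ends.

For $k+i+2\le n$, the echo is
$$E_{lik}=\frac1\varepsilon\iint(\chi_{li}*\varphi)(t-kh)\,c_{lk}(\theta)\,b_l(\theta)\,v(\theta,t)\,d\theta\,dt,\tag{15}$$
evaluated through (12) with $y$ in place of $u$. Its time window ends before $(k+i+2)h$, so the scheme is causal. It is linear and periodic, and it satisfies (6).

### 3.4 A delay-adaptive compensator

For comparison we use an elementary identify-then-act scheme. Let $d$ be the largest dimension of the vectors $\xi_l$. A cycle consists of a unit pause followed by $d+1$ slots of length $\tau_0=\overline D+1$. Let $\alpha=|\hat\xi|$ at the end of the pause.

At the start of slot $k\le d$, push with $w_l=\alpha\mathbf e_k$, where $\mathbf e_k$ is the $k$th unit vector. Take $w_l=0$ if $k>\dim\xi_l$. Estimate the $k$th column of $G_l$ by
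$$\alpha^{-1}\big(\hat\xi_l^{\,\rm start}-e^{-p_l\tau_0}\hat\xi_l^{\,\rm end}\big).$$
Let $\hat G_l$ be the Frobenius projection of this estimate onto the symmetric matrices between $e^{-p\overline D}I$ and $I$. Put $\hat G_l=I$ if $\alpha=0$. At the start of the last slot, push with $w_l=\hat G_l^{-1}\hat\xi_l$, using the current sample.

## 4. The Main Result

**Theorem 1.** *Under Assumption 1, the following statements about (1)–(2) are equivalent.*

*(a) Some linear controller stabilizes the formation, in the sense of Section 2.3.*

*(b) $p\overline D<\Theta(p\underline D)$.*

*(c) Some linear periodic controller robustly stabilizes the formation.*

*Under (b), the compensator of Section 3.3 with suitable parameters satisfies (c).*

For the finite swarm, define the *gain* of a controller as the smallest $\Gamma\in[1,\infty]$ such that
$$\|u(t)\|+|U|_t\le\Gamma(\|u_0\|+\|\eta\|_t)\tag{16}$$
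for all assignments of leader delays, initial states, noises and times.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) If $p\overline D<\Theta(p\underline D)$, the compensator of Theorem 1 robustly stabilizes (5) for all sufficiently large $M,N$, with constants independent of $M,N$.*

*(ii) If $p\overline D>\Theta(p\underline D)$, there are $c,\gamma_1,M_0>0$ such that, for all $M\ge M_0$ and $N\ge3$, every linear controller for (5) has gain*
$$\Gamma\ge cN^{\gamma_1}.$$
*The controller may depend on $M,N$ and may measure every follower.*

**Proposition 1.** *Under Assumption 1, for every delay interval, the compensator of Section 3.4 robustly stabilizes (1)–(2). It also robustly stabilizes (5) for all sufficiently large $M,N$, with constants independent of $M,N$.*

**Remark 2.** The impossibility in Theorem 1 concerns estimates that are uniform in the profile. Its proof uses only profiles that are constant on finitely many equal arcs. Condition (6) admits smooth averages of the leaders' positions, by (12), but excludes reading them with unlimited angular resolution. In a finite swarm every leader can be resolved, and Theorem 2(ii) shows that linear control still does not scale.

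## 5. Proof of the Main Result

We proceed by

1. solving the interpolation problem of Lemma 2,
2. proving stability under the linear compensator,
3. constructing an extremal family of delay distributions,
4. deriving the two impossibility statements,
5. and treating the adaptive compensator and the passage to finite swarms.

**(1) Proof of Lemma 2**

By continuity, choose $q>p$ with $q\overline D<\Theta(q\underline D)$. For $h>0$ put
$$i_0=\lfloor\underline D/h\rfloor,\qquad i_1=\lfloor\overline D/h\rfloor+1,\qquad k_0=i_0+2.$$
Let $k_*$ maximize $z_0^k\tanh(qkh/2)$ over $k\ge k_0$, and let $k_1=\max\{k_*,i_1+2\}$.

The logarithmic derivative of $e^{-x}\tanh(x/2)$ is $1/\sinh x-1$. Hence $qk_*h\to\max\{q\underline D,x_0\}$ as $h\to0$. We can therefore fix $h<1/2$ such that
$$q(k_1-k_*)h<2\operatorname{sech}(qk_*h).\tag{17}$$

For $|z|<1$, define $\Lambda_z$ by
$$\frac{\Lambda_z(w)-1}{\Lambda_z(w)+1}=z\,\frac{w-1}{w+1}.$$
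It maps the closed right half-plane, including $\infty$, into the open one. For positive numbers $\kappa_1,\kappa_2,\dots$ set
$$W_k(z,w)=\kappa_1\Lambda_z\big(\kappa_2\Lambda_z(\cdots\kappa_k\Lambda_z(w))\big).$$
Then $W_k(\cdot,w)\in\mathcal P$ for $w\in[0,\infty]$. Each application of $\Lambda_z$ raises the order of contact at $z=0$ by one, so
$$W_k(z,w)-W_{k'}(z,w')=O(z^k)\qquad(k\le k').\tag{18}$$

The Möbius map $W_k(z_0,\cdot)$ takes $[0,\infty]$ increasingly onto an interval $[W_k^-,W_k^+]$, and these intervals are nested. Put
$$\vartheta=\frac{1-z_0}{1+z_0}=\tanh\frac{qh}2,\qquad \ell_k=\frac{W_k^+-W_k^-}{W_k^++W_k^-}.$$
Note that $\Lambda_{z_0}(0)=\vartheta$ and $\Lambda_{z_0}(\infty)=1/\vartheta$.

Choose $\kappa_1=z_0^{k_*}\tanh(qk_*h/2)$ and $\kappa_2=\dots=\kappa_{k_*}=1$. For $k\le k_*$,
$$W_k^-=\kappa_1\tanh(qkh/2),\qquad W_k^+=\kappa_1\coth(qkh/2).$$
By the choice of $k_*$, we have $W_k^+\ge z_0^k$ for $k_0\le k\le k_*$, with equality at $k_*$. Also $\ell_{k_*}=\operatorname{sech}(qk_*h)$.

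Now let $k\ge k_*$ and suppose $\ell_k>\vartheta$. This means $z_0W_k^+>W_k^-$, so we can choose $\kappa_{k+1}>0$ with
$$W_{k+1}^+=W_k(z_0,\kappa_{k+1}/\vartheta)=z_0W_k^+.$$
The inverse of $W_k(z_0,\cdot)$ is a positive multiple of $w\mapsto(w-W_k^-)/(W_k^+-w)$. Since $W_{k+1}^-=W_k(z_0,\kappa_{k+1}\vartheta)$,
$$\frac{W_{k+1}^--W_k^-}{W_k^+-W_{k+1}^-}=\vartheta^2\,\frac{W_{k+1}^+-W_k^-}{W_k^+-W_{k+1}^+}=\frac{\vartheta(\ell_k-\vartheta)}{1+\ell_k}.$$
Solving this equation gives
$$\frac{W_{k+1}^-}{W_{k+1}^+}=\frac{1-(\ell_k-\vartheta)}{1+(\ell_k-\vartheta)},\qquad\text{that is,}\qquad \ell_{k+1}=\ell_k-\vartheta.$$

Because $\vartheta\le qh/2$, inequality (17) lets the construction continue up to $k_1$. For $k_0\le k\le k_1$ we then have
$$W_k^-\le W_{k_1}^-<W_{k_1}^+=z_0^{k_1}\le z_0^k\le W_k^+.$$
Choose $w_k\in[0,\infty]$ with $W_k(z_0,w_k)=z_0^k$. By (18), the functions $H_i=z_0^{-2}W_{i+2}(\cdot,w_{i+2})$ have the required properties. ∎

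**(2) Stability under the linear compensator**

Assume (b), and first let $\eta=0$. Consider cycle $m$. Only the probes of this cycle contribute to the echoes. Substituting them into (15) gives
$$E_{lik}=\sum_{l',k'}B_{lik}^{l'k'}a_{l'k'},\qquad
B_{lik}^{l'k'}=\int_{\mathbb T}\bar\chi_{li}\big(D(\theta)+(k'-k)h\big)\,c_{lk}c_{l'k'}\,b_lb_{l'}^\top\,d\theta,$$
where $\bar\chi_{li}(r)=\int(\chi_{li}*\varphi)(r+t)\varphi(t)\,dt$.

We have $0\le\bar\chi_{li}\le1$ and $|\bar\chi_{li}-\chi_{li}|\le C\sigma$. The block $B_{lik}^{l'k'}$ vanishes for $k'\ge k+i+2$, so the recursion remains triangular. Let $\mathsf B$ be the array of the remaining blocks. Its scalar entries are bounded by $2$.

The map from $\xi(0)$ to $(a_{lk})$ is a matrix polynomial in $\mathsf B$. It is therefore bounded and Lipschitz on such arrays. The constants, denoted by $C_n$, depend on $n$ but not on $m,\sigma,\varepsilon,R$.

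The exact recursion (14) corresponds to the array $\mathsf B^0$ whose blocks equal $Q_{li}$ for $(l',k')=(l,k)$ and zero otherwise. Since
$$c_{lk}c_{l'k'}=\cos\big(m(\nu_{lk}-\nu_{l'k'})\theta\big)+\cos\big(m(\nu_{lk}+\nu_{l'k'})\theta\big),$$
we have $|\mathsf B-\mathsf B^0-\Xi_m|\le C_n\sigma$, where $\Xi_m$ collects the terms of nonzero frequency.

Each entry of $\Xi_m$ is a sum of at most two integrals $\int g(\theta)\cos(m\nu\theta)\,d\theta$. Here the integer $\nu\ne0$ and the function $g$ do not depend on $m$, and $g$ is bounded uniformly in $D$ and $\sigma$. Bessel's inequality yields
$$\sum_{m=1}^R|\Xi_m|^2\le C_n.\tag{19}$$

By (10), the probes change $e^{-p_lt}\xi_l(t)$ by at most $C_n\varepsilon|\xi(0)|$. Combining this with (11) and (13), we obtain $\xi(\tau)=\Phi_m\xi(0)$, where
$$\|\Phi_m\|\le Ce^{p(\overline D+2)}e^{-(q-p)nh/2}+C_n(\varepsilon+\sigma+|\Xi_m|).$$
Choose $n$, and then $\varepsilon$ and $\sigma$, so that the right side is at most $1/4+C_n|\Xi_m|$. The arithmetic–geometric mean inequality, the Cauchy–Schwarz inequality and (19) give
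$$\|\Phi_R\cdots\Phi_1\|\le\big(\tfrac14+C_nR^{-1/2}\big)^R\le\tfrac12$$
once $R$ is large. All these choices are independent of $D$.

Thus the samples of $\xi$ decay exponentially. In each cycle, $U$ and $\xi$ are bounded by a constant times the sample, so they decay as well. On the complementary spectral subspace, $S(t)$ and $K(t)$ are bounded by $Ce^{-ct}$ and $Ct^{-3/4}e^{-ct}$. Formula (3) now gives (8) for $\eta=0$.

Take for $T$ a large multiple of $R\tau$. Linearity and (7) give (9), and Remark 1 gives (8) with noise. This proves (b)⇒(c). The implication (c)⇒(a) is immediate.

**(3) An extremal family of delay distributions**

Put $x_1=\max\{p\underline D,x_0\}$, $x_2=x_1+2\operatorname{sech}x_1=\Theta(p\underline D)$ and $D_1=x_1/p>0$.

**Lemma 3.** *Suppose $p\overline D\ge x_2$. There are complex measures $\mu_\zeta$ on $[D_1,\overline D]$, entire in $\zeta\in\mathbb C$ for the total variation norm, with the following properties.*

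1. *For real $\zeta$, $\mu_\zeta$ is a probability measure. For imaginary $\zeta$, it is real.*
2. *There is a finite measure $\bar\mu$ with $|\mu_\zeta|(dr)\le e^{p|\operatorname{Im}\zeta|r}\,\bar\mu(dr)$ for all $\zeta$.*
3. *We have $\int e^{-pr}\mu_{\mathrm j}(dr)\le0$, with strict inequality if $p\overline D>x_2$.*

*Proof.* Use the variable $x=pr$ and write $\rho=\cosh x_1$. Let $g$ solve
$$g''=-\frac{\zeta^2}4g,\qquad g(x_1)=\coth x_1\,\frac{\sin(\zeta x_1/2)}\zeta,\qquad g(x_1)+\frac2\rho\,g'(x_1)=\cos\frac{\zeta x_1}2.$$
Define
$$\mu_\zeta=\Big(1-\frac1{\sinh^2x_1}\Big)\sin^2\frac{\zeta x_1}2\;\delta_{x_1}+\zeta^2(x_2-x)\,g(x)^2\,\mathbf 1_{[x_1,x_2]}\,dx+g(x_2)^2\,\delta_{p\overline D}.$$
This family is entire and even in $\zeta$. It is nonnegative for real $\zeta$, because $\sinh x_1\ge1$. By evenness it is real for imaginary $\zeta$.

To compute the total mass, put
$$V(x)=\big(g+(x_2-x)g'\big)^2+\frac{\zeta^2}4(x_2-x)^2g^2.$$
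Then $V'=-\zeta^2(x_2-x)g^2$, $V(x_2)=g(x_2)^2$, and
$$V(x_1)=\cos^2\frac{\zeta x_1}2+\frac{\sin^2(\zeta x_1/2)}{\sinh^2x_1}.$$
The three parts of $\mu_\zeta$ therefore have masses $1-V(x_1)$, $V(x_1)-V(x_2)$ and $V(x_2)$. This proves property 1.

The formula
$$g(x)=g(x_1)\cos\frac{\zeta(x-x_1)}2+\frac{2g'(x_1)}\zeta\sin\frac{\zeta(x-x_1)}2$$
gives $|g(x)|+|\zeta g(x)|\le Ce^{|\operatorname{Im}\zeta|x/2}$ on $[x_1,x_2]$. This proves property 2.

At $\zeta=\mathrm j$, the initial conditions give $g(x_1)=\rho/(2\cosh(x_1/2))$ and $g'(x_1)=g(x_1)/2$. Hence
$$g(x)^2=\frac{\rho^2}{2(\rho+1)}\,e^{x-x_1}.$$
If $p\overline D=x_2$, it follows that
$$e^{x_1}\int e^{-x}\,d\mu_{\mathrm j}=-\frac{\rho^2-2}{\rho^2-1}\cdot\frac{\rho-1}2+\frac{\rho^2}{2(\rho+1)}\Big(1-\frac2{\rho^2}\Big)=0.$$
The last atom is positive, so moving it to the right makes the integral negative. ∎

Consider the auxiliary plant in which (2) is replaced by
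$$v(\theta,t)=\int U(\theta,t-r)\,\mu_\zeta(dr).\tag{20}$$
Fix a linear controller and extend it complex-linearly. Let $(u_\zeta,U_\zeta)$ be the closed-loop solution with $u_0=\psi$ from Lemma 1 and $\eta=0$. The next two lemmas apply both to the PDE and to the grids of Lemma 1.

**Lemma 4.** *Suppose $\int e^{-p'r}\mu_{\mathrm j\omega}(dr)=0$ for some $\omega\in(0,1]$. Then, for every $T>0$,*
$$\sup_{\zeta\in\mathbb R}\Big(\|u_\zeta(T)\|+\sup_{T-\overline D\le t\le T}|U_\zeta(t)|\Big)\ge c_0\,e^{(p'-p\omega)T}.$$
*The constant $c_0\in(0,1]$ is independent of $T$, $\omega$, the grid and the controller.*

*Proof.* All delays in (20) are at least $D_1>0$. On $[0,T]$ the Neumann series of the closed loop is therefore finite, and the solution is a continuous polynomial in $\mu_\zeta$. In particular, it is entire in $\zeta$.

Put $\varkappa=p|\operatorname{Im}\zeta|$ and $Y(t)=\sup_{r\le t}e^{-\varkappa r}|U_\zeta|_r$. Property 2 gives
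$$|v|_t\le\|\bar\mu\|\,e^{\varkappa t}\,Y(t-D_1).$$
By (3) and (6), $Y(t)\le C_T(1+Y(t-D_1))$ for $t\le T$. Since $Y=0$ at negative times, finitely many iterations yield
$$\|u_\zeta\|_T+|U_\zeta|_T\le C_Te^{pT|\operatorname{Im}\zeta|},\tag{21}$$
with $C_T$ independent of $\zeta$.

Define
$$P(t)=e^{p't}\int_{[0,t]}e^{-p'r}\mu_{\mathrm j\omega}(dr),\qquad
Z(\zeta)=\langle u_\zeta(T),\psi\rangle-b\int_0^TP(T-t)\int_{\mathbb T}U_\zeta(\theta,t)\,d\theta\,dt.$$
By hypothesis, $P(t)=0$ for $t\ge\overline D$, and $P$ is bounded uniformly in $\omega$ and the grid. Thus $\sup_{\mathbb R}|Z|$ is at most a uniform constant times the supremum in the statement.

At $\zeta=\mathrm j\omega$, variation of constants in Lemma 1(3) gives $Z(\mathrm j\omega)=e^{p'T}$. By (21), the function $Z(\zeta)e^{\mathrm jpT\zeta}$ is bounded and holomorphic in the closed upper half-plane. The Phragmén–Lindelöf principle bounds it by its supremum on $\mathbb R$. Hence
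$$e^{p'T}e^{-p\omega T}\le\sup_{\zeta\in\mathbb R}|Z(\zeta)|.\qquad∎$$

The constant $C_T$ in (21), which contains the gains of the controller, does not enter the conclusion.

**Lemma 5.** *Let $\zeta$ be real, and fix a command $U$ and a time $T$. There is a profile, constant on each of the $N$ arcs $I_j$, for which the response to (2) minus the response to (20), denoted by $e$, satisfies*
$$\|e\|_T\le C_1e^{2pT}N^{-1/10}\,|U|_{T-D_1}.$$
*The constant $C_1$ is independent of $\zeta,U,T,N$ and the grid.*

*Proof.* Draw the delays of the arcs independently with law $\mu_\zeta$. Let $w(r)$ be the difference of the two boundary signals, and put $\bar U=|U|_{T-D_1}$. For $r\le T$, the functions $w(r)\mathbf 1_{I_j}$ are independent, have mean zero, and are bounded by $2\bar U$. For $0<\delta\le1$,
$$\mathbb E\|K(\delta)w(r)\|^2=\sum_j\mathbb E\|K(\delta)(w(r)\mathbf 1_{I_j})\|^2\le\frac{8\pi\bar U^2}N\|K(\delta)\|_{\rm HS}^2.$$
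The last step uses that the squared Hilbert–Schmidt norms of the restrictions to the spaces $L^2(I_j)$ add up to $\|K(\delta)\|_{\rm HS}^2$.

Splitting (3) at $t-\delta$ and using Lemma 1 gives
$$\|e\|_T\le C\delta^{1/4}\bar U+C\int_0^Te^{2p(T-r)}\|K(\delta)w(r)\|\,dr.$$
Therefore $\mathbb E\|e\|_T\le Ce^{2pT}(\delta^{1/4}+\delta^{-1}N^{-1/2})\bar U$. Take $\delta=N^{-2/5}$ and a realization that does not exceed the mean. ∎

**(4) Impossibility of linear control**

Apply Lemma 5 with $U=U_\zeta$. The pair $(u_\zeta+e,U_\zeta)$ is then the closed-loop solution for an actual delay profile with noise $\eta=-e$, because the controller sees the same signal $u_\zeta$.

*Proof of (a)⇒(b).* Suppose that a linear controller stabilizes (1)–(2) and that $p\overline D\ge\Theta(p\underline D)$. Fix $T$ and a real $\zeta$.

By linearity and (7), the pair $(u_\zeta+e,U_\zeta)$ differs on $[0,T]$ from the noise-free solution for the same profile by at most $C_T\|e\|_T$. This tends to zero as $N\to\infty$. Since $T$ is arbitrary, (8) passes to the limit:
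$$\|u_\zeta(t)\|+|U_\zeta(t)|\le Ce^{-\gamma t}\qquad(\zeta\in\mathbb R,\ t\ge0).$$

The real continuous function $\omega\mapsto\int e^{-pr}\mu_{\mathrm j\omega}(dr)$ is positive at $0$ and nonpositive at $1$. It therefore vanishes at some $\omega\in(0,1]$. Lemma 4 with $p'=p$ gives $c_0\le2Ce^{-\gamma(T-\overline D)}$ for every $T$, which is impossible. Theorem 1 is proved. ∎

*Proof of Theorem 2(ii).* Now property 3 is strict. By continuity there are $\omega_1<1$ and $\epsilon_0>0$ such that, for all large $M$,
$$\int e^{-p'r}\mu_{\mathrm j\omega_1}(dr)<0,\qquad p'-p\omega_1\ge\epsilon_0.$$
Lemma 4 thus applies with some $\omega<\omega_1$.

Let a linear controller have finite gain $\Gamma$, and define $T$ by $c_0e^{\epsilon_0T}=4\Gamma$. Suppose that
$$2\Gamma C_1e^{2pT}N^{-1/10}\le1.\tag{22}$$
Fix a real $\zeta$ and $t\le T$. If $|U_\zeta|_{t-D_1}\le2\Gamma$, Lemma 5 supplies leader delays with $\|e\|_t\le1$. Inequality (16) for these delays gives
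$$\|u_\zeta(t)+e(t)\|+|U_\zeta|_t\le2\Gamma.$$
The premise holds for $t<D_1$. By induction in steps of length $D_1$, it holds for all $t\le T$.

Consequently $\|u_\zeta(T)\|+|U_\zeta|_T\le3\Gamma$ for every real $\zeta$, whereas Lemma 4 gives a supremum of at least $4\Gamma$. Hence (22) is false, and
$$N^{1/10}<2C_1\Gamma\,(4\Gamma/c_0)^{2p/\epsilon_0}.$$
This is the assertion with $\gamma_1=1/(10+20p/\epsilon_0)$. ∎

**(5) The adaptive compensator and finite swarms**

*Proof of Proposition 1 for the PDE.* Let $\bar\eta$ be the largest noise norm up to the current time. At the first sample of a cycle, $|\xi|\le\alpha+C\bar\eta$ and $\alpha\le|\xi|+C\bar\eta$. Throughout the cycle, $\xi$ and $U$ are bounded by $C(\alpha+\bar\eta)$.

The projection is nonexpansive and $G_l$ belongs to its target set. Hence (11) gives
$$\alpha\|\hat G_l-G_l\|\le C\bar\eta,\qquad\|\hat G_l-G_l\|\le C.$$
At the end of the cycle,
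$$|\xi|\le C(\alpha+\bar\eta)\max_l\|\hat G_l-G_l\|+C\bar\eta\le C\bar\eta.$$
After the first cycle, $\xi$ and $U$ are therefore bounded by $C\|\eta\|_t$. The first cycle is covered by (7), and the stable modes are estimated as in step (2). This proves (8).

*Passage to finite swarms.* Take either compensator. Choose a multiple $T$ of its period for which the constants in (8) satisfy $Ce^{-\gamma T}\le1/4$.

Let $(u,U)$ be a closed-loop solution on the grid. Let $\tilde u$ be the response of the PDE to the same initial state, command and profile. By Lemma 1 and (7),
$$\max_{1/2\le t\le T}\|u(t)-\tilde u(t)\|\le o(1)\,(\|u_0\|+\|\eta\|_T)$$
as $M,N\to\infty$, uniformly in the profile.

Neither compensator reads $y$ before time $1/2$. Thus $(\tilde u,U)$ is a closed-loop solution of the PDE with noise $\eta+u-\tilde u$ on $[1/2,T]$, extended as a constant to $[0,1/2]$. Estimate (8) gives
$$\|u(T)\|\le\big(\tfrac14+o(1)\big)\|u_0\|+C\|\eta\|_T.$$
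Remark 1 completes the proofs of Theorem 2(i) and Proposition 1. ∎

## 6. Numerical Illustration

The following values are evaluations of the formula in Theorem 1. No simulation is involved.

| $p\underline D$ | $0$ to $0.881$ | $1.5$ | $2$ | $3$ | $5$ |
|---|---|---|---|---|---|
| Critical $p\overline D$ | $2.296$ | $2.350$ | $2.532$ | $3.199$ | $5.027$ |

Knowing a lower bound on the delays does not enlarge the margin until that bound exceeds $x_0/p$. For long delays, the admissible spread $\overline D-\underline D$ is asymptotic to $(4/p)e^{-p\underline D}$.

The target formation simulated in [19] has $\beta=1$, with $\lambda=30$ horizontally and $\lambda=20$ vertically. The growth rates are $p\approx19.88$ and $p\approx9.88$, and the delay interval is $[0.1,4]$. If the leaders' delays may differ, the critical upper bounds for $\underline D=0.1$ are approximately $0.127$ and $0.232$. That interval is therefore far beyond the reach of uniformly stabilizing linear control.

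## 7. Conclusion

For a cylindrical formation with known real coefficients and unknown nonuniform leader delays, uniform exponential stabilization by an $L^2$-continuous linear controller is possible exactly when $p\overline D<\Theta(p\underline D)$. Strictly beyond this threshold, the gain of every linear controller grows with the number of leaders, while that of an adaptive controller stays bounded.

The linear compensator establishes attainability, and its constants have not been optimized. We have not determined the margin for nonreal coefficients, the best exponent in Theorem 2(ii), or the behavior of finite swarms exactly at the threshold.

## Appendix A. The Proof of Lemma 1

For the PDE, let $J$ be multiplication by $e^{\beta s/2}$, and put
$$e_n=\frac{e^{\mathrm jn\theta}}{\sqrt{2\pi}},\qquad e_{kn}=\sqrt2\sin(k\pi s)\,e_n,$$
$$p_{kn}=\lambda-\frac{\beta^2}4-k^2\pi^2-n^2,\qquad d_k=(-1)^{k+1}\sqrt2\,k\pi e^{\beta/2}.$$
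Separation of variables gives
$$S(t)u=J^{-1}\sum_{k,n}e^{p_{kn}t}\langle Ju,e_{kn}\rangle e_{kn},\qquad K(t)v=J^{-1}\sum_{k,n}e^{p_{kn}t}d_k\langle v,e_n\rangle e_{kn}.\tag{A.1}$$

On a grid with $M>|\beta|$, put
$$\varsigma=\Big(1-\frac{\beta^2}{4M^2}\Big)^{1/2},\qquad\varpi=\Big(\frac{2M+\beta}{2M-\beta}\Big)^{1/2}.$$
Multiplication by $\varpi^i$ on ring $i$, again denoted by $J$, symmetrizes (5). Sample $e_n$ and $e_{kn}$ at $(i/M,2\pi j/N)$ and extend them as step functions. They are orthonormal for $1\le k<M$ and $-N/2<n\le N/2$. Formula (A.1) holds over these indices with
$$p_{kn}=\lambda+2M^2\Big(\varsigma\cos\frac{k\pi}M-1\Big)-\frac{N^2}{\pi^2}\sin^2\frac{n\pi}N,\qquad d_k=(-1)^{k+1}\sqrt2\,\varsigma\varpi^MM\sin\frac{k\pi}M.$$

In all cases $J$ and $J^{-1}$ are uniformly bounded. The estimates $|\varsigma-1|\le CM^{-2}$ and $\sin x\ge2x/\pi$ on $[0,\pi/2]$ give
$$p_{kn}\le C-c(k^2+n^2),\qquad|d_k|\le Ck.\tag{A.2}$$

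The largest eigenvalue is $p'=p_{10}$. It does not depend on $N$ and tends to $p$. This proves item 1, and item 3 holds with $\psi=Je_{10}/\|Je_{10}\|$.

For $0<t\le1$, orthogonality and (A.2) yield
$$\|K(t)\|^2\le C\sum_kk^2e^{-ck^2t}\le Ct^{-3/2},\qquad\|K(t)\|_{\rm HS}^2\le C\sum_{k,n}k^2e^{-c(k^2+n^2)t}\le Ct^{-2}.$$
This is item 2.

Each rank-one term of (A.1) converges in operator norm as $M,N\to\infty$. By (A.2) and dominated convergence, both sums converge uniformly on compact subsets of $t>0$. The integrable bound $Ct^{-3/4}$ then gives the convergence of $K$ in $L^1(0,T)$. ∎
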